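\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sA}{\mathsf{A}}

\begin{document}
\title{Cognitive Relaying with a Hidden Primary Queue: An Iterated-Logarithm Throughput and Delay Tradeoff for Curved Rate Frontiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user (SU) that relays for a primary user (PU), and may also transmit concurrently with it, controls the service rate of a queue whose length it cannot see. We determine the least PU delay, over all causal policies, as the SU throughput comes within $\eps\to0$ of its maximum. We assume Bernoulli arrivals, memoryless channels, a frontier of service rates with nonzero curvature, and that an idle PU slot strictly reduces the attainable SU throughput. The least delay is then asymptotic to a constant times $\sqrt{\eps^{-1}\log(1/\eps)\log\log(1/\eps)}$. The constant is explicit apart from one universal number, which is defined by a Brownian first-passage problem and is bounded here. The converse allows perfect sensing. Nevertheless, the same constant is attained with any fixed memoryless sensor that is better than guessing. We also show that, with perfect sensing and only $m$ service rates, the least delay has order $\eps^{-m/(2m-1)}$. Relaying with fixed probabilities is the case $m=1$.
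\end{abstract}

\section{Introduction}
Cooperation gives a cognitive radio influence over the licensed user whose channel it shares. The secondary user (SU) shortens the queue of the primary user (PU) by admitting overheard packets for relaying. It lengthens that queue by refusing packets or by transmitting over them. The main design question is how much throughput the SU can obtain for a given PU delay. A particular difficulty is that a legacy PU does not report its backlog. The SU hears acknowledgements (ACKs) and senses, perhaps unreliably, whether the channel is busy.

The stable throughput and delay of protocol-level cooperation are studied in \cite{Sadek,Simeone,Rong}. Our starting point is the work of Ashour, El-Sherif, ElBatt and Mohamed \cite{Ashour}. They use an admission probability to regulate the flow into the relay queue, and they minimize the PU delay subject to the stability of all queues. Their optimization is over fixed probabilities, and their SU transmits only in idle slots. Concurrent transmissions are allowed in \cite{Kompella,Salman}, again with fixed probabilities. Chen \emph{et al.} \cite{Chen} adapt the secondary access probability, but they assume that the PU backlog is known.

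For a known backlog, the asymptotic tradeoff between cost and delay is classical. Berry and Gallager \cite{BG} showed that, for a strictly convex power cost, operating within $\eps$ of the minimum power requires a delay of order at least $\eps^{-1/2}$. Nearly matching policies and refinements appear in \cite{Neely,Vineeth}. Control with infrequent backlog reports is studied in \cite{JMZ}. The information structure closest to ours is the inventory model of \cite{BCS}, in which the stock is seen only when it is zero. That work develops the dynamic programming theory. To our knowledge, the counterpart of the Berry--Gallager law for a hidden queue has not been determined.

In this paper, we pose the delay minimization problem of \cite{Ashour} over all causal policies, in a model that allows concurrent transmissions. We solve it asymptotically under two assumptions, stated in Section \ref{model}. The frontier of service rates is curved, as in \cite{BG}, and idle PU slots are strictly costly. This is a regime in which the SU must actively regulate the primary queue. The collision model of \cite{Ashour} lies outside it, since full admission already maximizes throughput there. Under these assumptions, our contributions are as follows.
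\begin{enumerate}
\item At distance $\eps$ from the boundary of the stable throughput region, the least PU delay is asymptotic to a constant times $\sqrt{\eps^{-1}\log(1/\eps)\log\log(1/\eps)}$. We identify the constant. The logarithmic factors are absent when the backlog is known.
\item The sensor does not affect the constant. Any sensor that is better than guessing attains the lower bound for perfect sensing.
\item With perfect sensing and $m$ service rates, the least delay is $\Theta(\eps^{-m/(2m-1)})$. Fixed probabilities give $\Theta(1/\eps)$, and no fixed number of rates attains the exponent $1/2$.
\end{enumerate}

Section \ref{model} gives the model, and Section \ref{region} treats stable throughput. Section \ref{delay} proves the main theorem. Section \ref{finite} treats policies with finitely many rates. Section \ref{example} gives an example, and Section \ref{conclusion} concludes.

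\section{System Model}\label{model}
\subsection{Queueing Model}
Time is slotted. There are three infinite buffers, all initially empty: the primary queue, the relay queue at the SU, and the SU's own queue. Their lengths at the start of slot $t$ are $Q_t$, $Q^{sp}_t$ and $Q^s_t$. Primary and secondary arrivals are independent Bernoulli processes with rates $\lambda\in(0,1)$ and $\lambda_s$. We write $X_t$ for the primary arrivals and put $\sigma^2=\lambda(1-\lambda)$.

Slot $t$ is \emph{busy} if $Q_t>0$, in which case the PU transmits. Otherwise it is \emph{idle}. Let $B_t\in\{0,1\}$ indicate that a primary packet is acknowledged, by the destination or by the SU. Then
\begin{equation}
Q_{t+1}=Q_t-B_t+X_t .
\end{equation}
Let $B'_t\le B_t$ indicate that this packet enters the relay queue. Let $Y_t\in\{0,1\}$ indicate a successful SU transmission. It may carry a packet from either queue of the SU, or a dummy packet.

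\subsection{Cooperation Strategy}
In each slot the SU chooses an \emph{action}. An action specifies whether to listen or transmit, at what power, and whether to admit an overheard packet. It may be randomized, and it may be a rule that uses the current fading state. Channels are memoryless: given the past, the law of the outcome of a slot depends only on the action and on whether the slot is busy, and the outcome is independent of the current and future arrivals.

In a busy slot, an action has a \emph{service rate} $\mu=\E B_t$ and a \emph{net rate} $\E[Y_t-B'_t]$. We assume that the set of these pairs is compact and convex. Its upper boundary is the concave \emph{frontier} $R(\mu)$. To ``use rate $\mu$'' means to take an action with the pair $(\mu,R(\mu))$. In an idle slot $B_t=B'_t=0$, and $\E Y_t$ lies between its busy-slot value and $f_{sd}$, the best success probability of the SU on a free channel.

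At the start of each slot, a sensor reports ``idle'' with probability $\alpha_1$ if the slot is idle, and with probability $\alpha_0<\alpha_1$ if it is busy. Its noise is independent across slots and independent of everything else. Perfect sensing is $(\alpha_0,\alpha_1)=(0,1)$.

A \emph{policy} knows the parameters of the model. It may use all sensor reports so far, all past outcomes (including $B_t$), the SU's own traffic, and private randomness. It has no other access to $X_t$ or $Q_t$. In particular, it cannot read time stamps in primary packets. A policy \emph{supports} $\lambda_s$ if $\E Q^s_t/t\to0$ and
\begin{equation}
N=\limsup_{t\to\infty}\frac1t\sum_{s<t}\E[Q_s+Q^{sp}_s]<\infty .
\end{equation}
Following Little's law, the average PU delay is $D_p=N/\lambda$.

We make two assumptions throughout.
\begin{itemize}
\item[(A1)] $R$ is defined and twice continuously differentiable near $\lambda$, with $R(\lambda)>0$ and $\gamma:=-R''(\lambda)>0$.
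\item[(A2)] $\Delta:=R(\lambda)-\lambda R'(\lambda)-f_{sd}>0$.
\end{itemize}
Section \ref{example} verifies both in a fading version of the network of \cite{Ashour}. In the original collision model, $R(\mu)=f_{pd}-\mu$, where $f_{pd}<f_{sd}$ is the direct success probability, so $\Delta=f_{pd}-f_{sd}<0$.

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\eps$ or on a scale that tends to infinity. In lower bounds, they do not depend on the policy either.

\section{Stable Throughput Region}\label{region}
Define the \emph{loss} of a service rate by
\begin{equation}
\ell(\mu)=R(\lambda)+R'(\lambda)(\mu-\lambda)-R(\mu).
\end{equation}
Then $\ell(\mu)\sim\frac\gamma2(\mu-\lambda)^2$ as $\mu\to\lambda$. By convexity, $\ell(\mu)\ge c(\mu-\lambda)^2$ everywhere. Let $\mu_t$ be the service rate of the action in slot $t$. Put $\ell_t=\ell(\mu_t)$ in a busy slot and $\ell_t=\Delta$ in an idle slot. Fix $\delta\in(0,\lambda)$ such that $R\ge R(\lambda)/2$ on $[\lambda-\delta,\lambda+\delta]$.

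\begin{lemma}\label{account}
Let $\lambda_s=R(\lambda)-\eps$.
\begin{enumerate}
\item[(a)] Every policy that supports $\lambda_s$ satisfies $\limsup_t t^{-1}\sum_{s<t}\E\ell_s\le\eps$.
\item[(b)] Suppose that a policy uses only rates in $[\lambda-\delta,\lambda+\delta]$ and gives the relay queue priority. Suppose that $(Q_t,\mu_t)$ is regenerative with finite mean cycle length. Charge $\ell(\mu_t)$ to busy slots and $\Delta+f_{sd}$ to idle slots. If the average charge is below $\eps$ and $Q_t$ has a finite average $\bar Q$, then the policy supports $\lambda_s$, and $N\le\bar Q+2/R(\lambda)$.
\end{enumerate}
Consequently, the supremum of the supportable secondary rates is $R(\lambda)$.
\end{lemma}
\begin{proof}
By the definitions of $\ell$ and $\Delta$,
\begin{equation}\label{tangent}
\E[Y_s-B'_s]\le R(\lambda)+R'(\lambda)(\E B_s-\lambda)-\E\ell_s .
\end{equation}
The SU delivers at most $\sum_{s<t}(Y_s-B'_s)+Q_t^{sp}$ of its own packets by time $t$. Also, $\sum_{s<t}(\E B_s-\lambda)=-\E Q_t$. The sum $Q_t+Q_t^{sp}$ grows by at most one per slot, so $N<\infty$ forces its mean to be $O(\sqrt t)$. Summing (\ref{tangent}) proves (a).

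In (b), the conditional mean of $Y_s-B'_s$ is always at least $R(\lambda)/2$. The drift of $(Q^{sp}_s)^2$ is therefore at most $2-R(\lambda)Q_s^{sp}$, which gives the bound on $N$. With the stated charge in place of $\ell_s$, inequality (\ref{tangent}) is reversed, even conditionally on the past. By the strong law for martingales, the SU's own queue receives service opportunities at an almost sure rate strictly above $\lambda_s$. Hence $Q^s_t/t\to0$ almost surely and in mean.

Finally, a constant rate $\lambda+u$ gives an idle fraction $u/(\lambda+u)$ and $\bar Q=\sigma^2/u$. Its average charge is $O(u)$, so every $\eps>0$ is feasible.
\end{proof}

To approach the boundary, the SU must therefore keep the primary queue nonempty while serving it at a rate close to $\lambda$.

\section{Average Delay Characterization}\label{delay}
Let $D_p^*(\eps)$ be the infimum of $D_p$ over all policies that support $\lambda_s=R(\lambda)-\eps$.

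Let $W$ be a standard Brownian motion. A \emph{profile} is a continuous function $b$ on a finite interval $[0,H]$ with $b(0)>0$. Put $\theta=H\wedge\inf\{s:b(s)+W_s\le0\}$ and
\begin{equation}
\sT(b)=\E\theta,\qquad \sA(b)=\E\int_0^\theta(b(s)+W_s)\,ds,\qquad \Gamma=\inf_{H,b}\frac{\sA(b)^2}{\sT(b)^3}.
\end{equation}

\begin{theorem}\label{main}
Assume (A1) and (A2). For every fixed sensor with $\alpha_1>\alpha_0$, including the perfect one, as $\eps\downarrow0$,
\begin{equation}\label{law}
D_p^*(\eps)=(1+o(1))\,\frac{1-\lambda}{2}\sqrt{\frac{\Gamma\gamma\,\log(1/\eps)\,\log\log(1/\eps)}{\eps}} .
\end{equation}
\end{theorem}

In terms of
\begin{equation}
\kappa(T)=\frac{\gamma\sigma^2}{4}\log T\,\log\log T ,
\end{equation}
the theorem says that the least $N$ is asymptotic to $\sigma\sqrt{\Gamma\kappa(1/\eps)/\eps}$. The idea is as follows. The SU learns the backlog only when the queue empties. To keep a backlog of order $\sqrt n$, it must let the queue empty about every $n$ slots. After each such event it must lift the queue out of reach of the unseen arrival fluctuations, and this costs $\kappa(n)$.

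For comparison, an SU that saw $Q_t=k$ could use the rate $\lambda-\sigma^2(3/(k+k_0)-1/q)$, with $k_0$ a large constant. The stationary weights of this birth and death chain have order $(k+k_0)^3e^{-(1+O(1/q))k/q}$. The backlog is $O(q)$ and the average charge is $O(q^{-2})$, so $D_p=O(\eps^{-1/2})$. Both logarithms in (\ref{law}) are thus caused by hiding the backlog.

\begin{lemma}\label{gam}
We have $32\pi/675\le\Gamma\le1$. Moreover, $v:=\sup_{H,b}[\sT(b)-\sA(b)]=4/(27\Gamma)$.
\end{lemma}
\begin{proof}
For $b(s)=1-s$ and $H\to\infty$, optional stopping gives $\sT\to1$ and $\sA\to1$.

For any profile and any $T>0$, we have $\Pp[\theta>s+T,\ b(s+T)+W_{s+T}\le x]\le\Pp[\theta>s]\,x/\sqrt{2\pi T}$. The expected time spent below level $x$ before $\theta$ is therefore at most
\[
\min_T\bigl(T+\sT x/\sqrt{2\pi T}\bigr)=3(\sT x)^{2/3}(8\pi)^{-1/3}.
\]
Subtract this from $\sT$ and integrate over $0\le x\le x_0=\sqrt{8\pi\sT/27}$. This gives $\sA\ge\frac25\sT x_0$, which is the lower bound.

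Brownian scaling replaces $(\sT,\sA)$ by $(r^2\sT,r^3\sA)$, and $\max_r(r^2\sT-r^3\sA)=4\sT^3/(27\sA^2)$.
\end{proof}

\subsection{The Converse}
We may assume perfect sensing, since a perfect sensor can simulate any other. Condition on the history at the start of a busy period, and reset the clock so that $Q_0=1$. Run the policy forever as though every slot were busy. The resulting sequence $(\mu_t,B_t)$ is \emph{independent of the primary arrivals}, and it agrees with the true sequence until the queue empties. We may thus write
\begin{equation}\label{virtual}
Q_t=1+S_t+Z_t,\qquad S_t=\sum_{j<t}(X_j-\lambda),\qquad Z_t=\sum_{j<t}(\lambda-B_j),
\end{equation}
with $S$ independent of $Z$. The busy period has length $\tau=\min\{t:Q_t\le0\}$. For a horizon $h$, put $\tau_h=\tau\wedge h$ and
\begin{equation}
\Lambda=\frac\Delta\lambda+\E\sum_{t<\tau_h}\ell(\mu_t).
\end{equation}
An idle slot is followed by a new busy period with probability $\lambda$. Truncate all busy periods at a common time $M$. Lemma \ref{account}(a) then gives
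\begin{equation}\label{budget}
\E\sum_{\text{busy periods starting before }M}\Lambda\le(\eps+o(1))M\qquad(M\to\infty).
\end{equation}

Every atom of a binomial$(T,\lambda)$ variable is at most $C/\sqrt T$. Conditioning on $Z$ and on the first $t$ arrivals gives $\Pp[\tau>t+T,\,Q_{t+T}\le x]\le CxT^{-1/2}\Pp[\tau>t]$ for $x\ge1$. Hence
\begin{equation}\label{anti}
\E\,\#\{t:T\le t<\tau_h,\ Q_t\le x\}\le CxT^{-1/2}\,\E\tau_h .
\end{equation}

The next lemma is the source of both logarithms.

\begin{lemma}\label{entrance}
As $T\to\infty$, uniformly over policies and horizons, $\Lambda\ge(1-o(1))\,\kappa(T)\,\Pp[\tau_h>T]$.
\end{lemma}
\begin{proof}
Put $L=\log T$ and $p_t=\Pp[\tau>t]$. We may assume that $h>T$ and $\Lambda\le\kappa(T)p_T$. For large $T$, it follows that
\begin{equation}\label{apriori}
p_T\ge L^{-2},\qquad \Lambda\le L^2 .
\end{equation}
Fix a small $\eta>0$. For $t\in[T^\eta,T]$, let $s=\lfloor\eta^2t\rfloor$. Call $t$ \emph{good} if $p_s-p_t\le L^{-1+\eta/2}p_s$.

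\emph{Most times are good.} Each increment $\log(p_{j-1}/p_j)$ occurs in $\log(p_s/p_t)$ only when $j\le t<j/\eta^2$. Therefore
\[
\sum_t\frac1t\log\frac{p_s}{p_t}\le C_\eta\log\frac1{p_T}\le2C_\eta\log L .
\]
If $t$ is not good, then $\log(p_s/p_t)\ge L^{-1+\eta/2}$. Hence $\sum_{t\text{ good}}1/t\ge(1-\eta-o(1))L$.

\emph{At a good time the queue has been lifted.} Put $K=\sqrt{2(1-\eta)\log L}$. The Berry--Esseen theorem gives
\[
\Pp[S_t-S_s\le-\sigma K\sqrt{t-s}]\ge L^{-1+3\eta/4}
\]
for large $T$. This event is independent of $\{\tau>s,\ 1+S_s+Z_t\le\sigma K\sqrt{t-s}\}$, and the two together imply $s<\tau\le t$. For good $t$, therefore,
\begin{equation}\label{lift}
\Pp[\tau>s,\ 1+S_s+Z_t\le\sigma K\sqrt{t-s}]\le L^{-\eta/4}p_s .
\end{equation}

\emph{The lift is due to the control.} Choose $\delta'>0$ such that $\ell(\mu)\ge(1-\eta)\frac\gamma2(\mu-\lambda)^2$ for $|\mu-\lambda|\le\delta'$. Let $u_j=(\lambda-\mu_j)\mathbf 1[|\lambda-\mu_j|\le\delta']$. Write
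\[
Z_t=U_t+V_t+M_t,\qquad U_t=\sum_{j<t}u_j,\qquad M_t=\sum_{j<t}(\mu_j-B_j),
\]
so that $V_t$ collects the larger deviations of the rate. By (\ref{apriori}), each of the following three probabilities is $o(p_s)$, uniformly in $t$.
\begin{itemize}
\item Azuma's inequality gives $\Pp[S_s+M_s>5\sqrt{s\log L}]\le L^{-3}$.
\item Chebyshev's inequality gives $\Pp[\tau>s,\ M_t-M_s>\eta\sqrt{t\log L}]\le p_s/(\eta^2\log L)$.
\item Each larger deviation has loss at least $c\delta'^2$. Markov's inequality gives $\Pp[\tau>t,\ V_t>\sqrt t]\le C_\eta L^2T^{-\eta/2}$.
\end{itemize}
Combining these with (\ref{lift}), we obtain for every good $t$
\[
\Pp\bigl[\tau>t,\ U_t\ge(\sqrt2\sigma-C\eta)\sqrt{t\log L}\bigr]\ge(1-o(1))p_s\ge(1-o(1))p_T .
\]

Hardy's inequality \cite{HLP} states that $\sum_{t=1}^m(U_t/t)^2\le4\sum_{j<m}u_j^2$ for all real $u_j$. Applying it with $m=\tau\wedge T$ gives
\[
\Lambda\ge(1-\eta)\frac\gamma8(\sqrt2\sigma-C\eta)^2(1-o(1))\,p_T\log L\sum_{t\text{ good}}\frac1t
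\ge(1-C\eta-o(1))\,\kappa(T)p_T .
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

We next bound what a long busy period can achieve.

\begin{lemma}\label{brown}
Let $(z_t)$ be deterministic with $|z_{t+1}-z_t|\le1$. Put $Q_t=z_t+S_t$, $\tau=\min\{t\ge0:Q_t\le0\}$ and
\[
\Phi=\frac1n\E\sum_{t<\tau_h}\Bigl(1-\frac{Q_t}{\sigma\sqrt n}\Bigr).
\]
Then $\limsup_{n\to\infty}\sup_{z,h}\Phi\le v$.
\end{lemma}
\begin{proof}
Inequality (\ref{anti}) applies here as well. Take $x=4\sigma\sqrt n$, and take $T=O(n)$ so large that its right side is at most $\E\tau_h/2$. This gives
\begin{equation}\label{crude}
\Phi\le C_1-\E\tau_h/n .
\end{equation}
We may assume $\Phi>0$. Then $\Pp[\tau_h>Hn]\le C_1/H$ for every integer $H$. By (\ref{crude}), applied conditionally at time $Hn$, the later slots contribute at most $C_1^2/H$. At this cost we may assume $h\le Hn$. At a further cost of $\eta+1/n$, we discard the first $k=\lceil\eta n\rceil$ slots and assume $h>k$.

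Put $H'=(h-k)/n$ and $U=S_k/(\sigma\sqrt n)$. Let $b(s)$ be the linear interpolation of $z_{k+ns}/(\sigma\sqrt n)$. By Donsker's theorem, there are numbers $\omega=\omega_n\to0$, not depending on $z$, and a Brownian motion $W$, independent of the first $k$ arrivals, such that
\[
\bigl|Q_{k+\lfloor ns\rfloor}/(\sigma\sqrt n)-U-b(s)-W_s\bigr|\le\omega\qquad(0\le s\le H')
\]
with probability at least $1-\omega$. Let $E$ be the event that this holds and that $W^*=\sup_{s\le H}|W_s|<r$. Define
\[
b_x=\min(x+b,r),\qquad \theta_x=H'\wedge\inf\{s\ge0:b_x(s)+W_s\le0\}.
\]
On $E\cap\{\tau>k\}$ we have $\theta_{U-\omega}\le(\tau_h-k)/n\le\theta_{U+\omega}$. Consequently,
\[
\frac1n\sum_{k\le t<\tau_h}\Bigl(1-\frac{Q_t}{\sigma\sqrt n}\Bigr)\le\int_0^{\theta_{U-\omega}}(1-b_{U-\omega}(s)-W_s)\,ds+\theta_{U+\omega}-\theta_{U-\omega}.
\]
Off $E$, the same inequality holds after adding $H(1+r+W^*)$. The mean of this correction vanishes as $n\to\infty$ and then $r\to\infty$.

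Given the first $k$ arrivals, which determine the event $\{\tau>k\}$, the integral has mean at most $v$. The function $x\mapsto\E\theta_x$ is nondecreasing with values in $[0,H]$. Hence
\[
\E[\theta_{U+\omega}-\theta_{U-\omega}]\le H\sup_y\Pp[|U-y|\le\omega]\to0 .
\]
Finally, let $\eta\to0$ and $H\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Fix $\eta>0$, let $n$ be large, and put $k=\lfloor\eta n\rfloor$. In a busy period, condition on $Z$ and on the first $k$ arrivals, and apply Lemma \ref{brown}. Then use Lemma \ref{entrance} and $\Lambda\ge\Delta/\lambda$. We obtain
\begin{align*}
\E\sum_{t<\tau_h}\Bigl(1-\frac{Q_t}{\sigma\sqrt n}\Bigr)
&\le\lceil\sqrt n\rceil+k\,\Pp[\tau_h>\lceil\sqrt n\rceil]+n(v+\eta)\Pp[\tau_h>k]\\
&\le(v+C\eta)\frac{n\Lambda}{\kappa(n)} ,
\end{align*}
because $\kappa(\sqrt n)\sim\kappa(n)/2$ and $\kappa(k)\sim\kappa(n)$. Sum over the busy periods using (\ref{budget}). The idle fraction is at most $\eps/\Delta$, so
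\[
1-\frac N{\sigma\sqrt n}\le(v+C\eta)\frac{n\eps}{\kappa(n)}+\frac\eps\Delta .
\]
Take $n=\lfloor\kappa(1/\eps)/(3v\eps)\rfloor$, so that $\kappa(n)\sim\kappa(1/\eps)$. Then $N\ge(\frac23-C\eta-o(1))\sigma\sqrt n$. By Lemma \ref{gam}, $\frac23\sqrt n\sim\sqrt{\Gamma\kappa(1/\eps)/\eps}$. Let $\eta\to0$.
\end{proof}

\subsection{Detecting an Empty Queue with a Poor Sensor}
To match the converse, the SU must notice that the queue has emptied after only $o(\kappa(n))$ idle slots, and it must rarely raise a false alarm. A critically loaded queue near zero has about $\sqrt J$ idle slots among $J$ slots. This is of the same order as the noise in a count of the reports. We therefore exploit the clustering of the idle slots. The quadratic statistic below, and its use with coarse graining, are borrowed from the work of Giacomin, Lacoin and Toninelli on pinning models \cite{GLT}.

From now on, $L=\log n$ and $w=\lceil L^4\rceil$.

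\begin{lemma}\label{detect}
For large $n$ there is a test, applied after each slot to the last $w$ reports, with the following properties.
\begin{enumerate}
\item[(a)] On $w$ independent busy-slot reports, it fires with probability at most $n^{-10}$.
\item[(b)] Suppose that the current slot is idle and that $|\mu_t-\lambda|\le L^{-5}$ until the test fires. With conditional probability at least $1/2$, it fires before $CL$ further idle slots have passed.
\item[(c)] It fires if all $w$ reports are ``idle''.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide time into blocks of $J$ slots, where $J$ is a large constant chosen last. Until that choice, constants do not depend on $J$. A \emph{window} is a pair of consecutive blocks. Let $\xi_t$ be the indicator of an ``idle'' report minus $\alpha_0$, and put $\alpha=\alpha_1-\alpha_0$. For a window with $m$ idle slots, define
\[
\Theta=\sum_{s<t}\frac{\xi_s\xi_t}{\sqrt{t-s}},\qquad \mathcal E=\sum_{s<t,\ \text{both idle}}\frac1{\sqrt{t-s}} ,
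\]
where $s$ and $t$ range over the window.

For a fixed set of idle slots, $\E\Theta=\alpha^2\mathcal E$. After centering the $\xi_t$, the fluctuation of $\Theta$ is the sum of a quadratic part and a linear part, which are orthogonal. The first has variance at most $CJ\log J$. By Cauchy--Schwarz, the second has variance at most $Cm^2\log J$.

Call a window \emph{rich} if $m\le C_2\sqrt J$ and $\mathcal E\ge c_2\sqrt J\log J$, with constants specified below. \emph{Flag} it if $\Theta\ge\frac12\alpha^2c_2\sqrt J\log J$. By Chebyshev's inequality, an entirely busy window is flagged with probability at most $C/\log J$. A rich window is flagged with probability at least $1-C/\log J$.

\emph{Rich windows are likely.} Consider the queue served at the constant rate $\lambda$. From level $q\ge1$, it stays nonempty for $t$ slots with probability at most $Cq/\sqrt t$. From level zero, $\E Q_t^2\le t$, and the expected number of idle slots before $t$ is $\E Q_t/\lambda\le\sqrt t/\lambda$.

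Let $0=T_0<T_1<\cdots$ be its idle times. They form a renewal process, and $\Pp[T_d>x]\le d\,\E[T_1\wedge x]/x\le Cd/\sqrt x$. Choose $C_3$ such that $\Pp[T_d>C_3d^2]\le0.01$ for all $d$, and put $d_0=\lfloor\sqrt{J/C_3}\rfloor$. Give each pair $0\le i<i'\le d_0$ the weight $1/(i'-i)$. The total weight has order $\sqrt J\log J$. By Markov's inequality, with probability at least $0.98$, the pairs with $T_{i'}-T_i\le C_3(i'-i)^2$ carry at least half of this weight. Also, $T_{d_0}\le J$ with probability at least $0.99$. For suitable $c_2$ and $C_2$, a window whose first idle slot lies in its first block is therefore rich with conditional probability at least $0.9$.

\emph{A chain of windows.} Start from an idle slot $s_0$. Let window $i$ begin with the block containing $s_i$, and let $s_{i+1}$ be the first idle slot after that window. These windows are disjoint. For $i\ge1$, window $i$ is rich with probability at least $0.9$, given the queue up to $s_i$.

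Let $g_i\ge2$ be the distance, in blocks, between the starts of windows $i$ and $i+1$. The queue at the end of window $i$ has conditional mean at most $\sqrt{2J}$. Hence $\Pp[g_i>x]\le C/\sqrt x$, and $\E\log g_i\le C_4$.

\emph{The test.} Put $k=\lceil L\rceil$. Fire if the last $w$ slots contain $k$ disjoint windows, at least half of them flagged, whose successive distances $g$ satisfy $\sum\log g\le8C_4k$. The number of such sequences of windows is at most
\[
we^{16C_4k}\Bigl(\sum_{g\ge2}g^{-2}\Bigr)^{k-1}\le we^{16C_4k}.
\]
On busy-slot reports, the test fires with probability at most $we^{16C_4k}2^k(C/\log J)^{k/2}$. This is below $n^{-10}$ if $J$ is a large enough constant, which proves (a). If all reports are ``idle'', every window is flagged, which gives (c).

For (b), couple the queue with the queue served at rate $\lambda$. They agree for $w$ slots, or until the test fires, except with probability $wL^{-5}=o(1)$. Consider windows $1,\dots,k$ of the chain. Their distances satisfy the required bound with probability at least $7/8$. With probability $1-o(1)$, at least half of them are flagged and $g_0,\dots,g_{k-1}$ are all at most $L^{5/2}$. In that case the chain ends within $w$ slots. All idle slots up to its end lie in windows $0,\dots,k$, so there are at most $2J(k+1)$ of them.
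\end{proof}

\subsection{An Asymptotically Optimal Policy}
Fix $\eta>0$ and a Lipschitz profile $b$ on $[0,H]$ with $\sA^2/\sT^3\le\Gamma+\eta$. Such a profile exists, since uniform approximation of a profile from below makes $\theta$ converge almost surely, and then $\sT$ and $\sA$ converge. Extend $b$ as a constant beyond $H$. Put
\[
K=(1+\eta)\sqrt{2\log L},\qquad \rho=(\log L)^{-1/2},\qquad y(t)=\sigma\min\{K\sqrt t,\ \sqrt n\,b(t/n)\}.
\]
Let $t_0=\lceil L^{20}\rceil$, $d_k=\lceil\rho t_k\rceil$ and $t_{k+1}=t_k+d_k$. Call $[t_k,t_{k+1})$ \emph{frame} $k$. There are $O(L/\rho)$ frames before time $Hn$.

The relay queue always has priority. The policy runs in cycles, and its clock restarts in each cycle. The test of Lemma \ref{detect} is consulted from time $t_0$ on. A firing, called an \emph{alarm}, ends the cycle.
\begin{enumerate}
\item \emph{Start.} For $t<t_0$, use the rate $\lambda-\delta(t+1)^{-1/2+1/80}$.
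\item \emph{Track.} In frame $k$, use the rate $\lambda-u_k$, where
\[
u_k=\frac{y(t_{k+1})-y(t_k)-e_{k-1}}{d_k},\qquad e_k=\sum_{t\in\text{frame }k}(\mu_t-B_t),\qquad e_{-1}=0 .
\]
Leave this phase at time $\lceil Hn\rceil$. As a safeguard, leave it before frame $k$ if $|u_k|>L^{-5}$ or if $\sum_{j\le k}d_ju_j^2>(1+\eta)\sigma^2K^2L/4$.
\item \emph{Drain.} Use the rate $\lambda+u_*$, where $u_*=\sqrt{L/n}$, until the alarm.
\end{enumerate}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Constants may now depend on $b$. Consider a cycle that starts with $Q_0=x$. Let $T$ be the end of its tracking phase, whether by an alarm or otherwise. By the \emph{area} of a period we mean the sum of $Q_t$ over it.

\emph{Step 1: the charge.} For $t\le t_0$, the queue dominates the walk obtained by serving at the same rates without reflection. Hoeffding's inequality gives
\begin{equation}\label{start}
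\Pp[Q_t\le\tfrac\delta2t^{1/2+1/80}]\le\exp(-ct^{1/40}).
\end{equation}
The first phase therefore has $O(1)$ idle slots in expectation. The loss of its rates is $O(t_0^{1/40})=O(\sqrt L)$.

Let $I$ be the number of idle slots in the cycle from $t_0$ on. Repeated use of Lemma \ref{detect}(b) gives $\E I^2=O(L^2)$. The safeguard bounds the loss of the rates used while tracking. The expected charge of a cycle, apart from the busy slots of the last phase, is thus at most
\begin{equation}\label{charge}
\bigl(\tfrac\gamma2+o(1)\bigr)(1+\eta)\sigma^2K^2L/4+O(L)=\bigl((1+\eta)^3+o(1)\bigr)\kappa(n).
\end{equation}

\emph{Step 2: the tracking error.} Let $F_k$ be the largest absolute partial sum, within frame $k$ and before $T$, of the martingale differences $\mu_t\mathbf 1[Q_t>0]-B_t$. Put $F_{-1}=0$. Let $\hat y$ interpolate $y$ linearly between the points $t_k$. The definition of $u_k$ telescopes. For $t\le T$ in frame $k$, it gives
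\begin{equation}\label{track}
\bigl|Q_t-Q_{t_0}-\hat y(t)+y(t_0)-(S_t-S_{t_0})\bigr|\le F_{k-1}+F_k+I_t ,
\end{equation}
where $S_t=\sum_{j<t}(X_j-\lambda)$ and $I_t$ counts the idle slots in $[t_0,t)$. Moreover, $\E\max_kF_k^4\le C\sum_kd_k^2\le C\rho n^2$. Hence $\max_kF_k=o(\sqrt n)$ in probability, and for every $x$,
\begin{equation}\label{moment}
\E\max_{t\le T}(Q_t-x)^2\le Cn .
\end{equation}

\emph{Step 3: the Brownian limit.} Suppose that $x\le n^{1/4}$. All of the following hold with probability $1-o(1)$.
\begin{itemize}
\item $Q_{t_0}>y(t_0)$, and $[t_0-w,t_0]$ contains no idle slot. This follows from (\ref{start}).
\item No alarm up to time $\lceil Hn\rceil$ is based only on busy slots. This follows from Lemma \ref{detect}(a).
\item $F_k\le3\sqrt{d_k\log L}=o(K\sqrt{t_k})$ for all $k$. This follows from Azuma's maximal inequality.
\item $\sum_kF_k^2/d_k\le L\rho^{-3/2}=o(K^2L)$. Indeed, the sum has mean $O(L/\rho)$.
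\item $S_t-S_{t_0}\ge-\sigma K\sqrt{t_k/(1+\eta)}$ throughout frame $k$, for all $k$. By Bernstein's maximal inequality, each frame fails with probability at most $L^{-1-\eta+o(1)}$.
\end{itemize}
Let $\tau$ be the first idle slot after $t_0$. Up to $\tau$, we have $|e_k|\le F_k$. Also,
\[
\sum_k\frac{(y(t_{k+1})-y(t_k))^2}{d_k}\le\int_{t_0}^{2Hn}y'(t)^2\,dt\le\sigma^2K^2L/4+O(1).
\]
Up to $\tau$, therefore, $\sum d_ku_k^2\le(1+o(1))\sigma^2K^2L/4$ and $|u_k|=O(L^{-9})$. The safeguard is not triggered, and so $T\ge\tau\wedge\lceil Hn\rceil$.

For $t\le n/K$ in frame $k$, we have $\hat y(t)\ge\sigma\min\{K\sqrt{t_k},\sqrt n\,b(0)/2\}$. The quantity $F_{k-1}+F_k-(S_t-S_{t_0})$ is below $\sigma K\sqrt{t_k}$ by the list above. It is also $o(\sqrt n)$ in probability, uniformly over these $t$. Hence (\ref{track}) gives $\tau>n/K$ with probability $1-o(1)$.

For $t\ge n/(2K)$, we have $y(t)=\sigma\sqrt n\,b(t/n)$. So (\ref{track}) gives, in probability and uniformly for $n/K\le t\le T$,
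\[
Q_t=\sigma\sqrt n\,b(t/n)+S_t+o(\sqrt n).
\]
Since $b$ is Lipschitz, $b+W$ almost surely becomes negative immediately after it first reaches zero. We know that $Q_t\ge0$ and $T\ge\tau\wedge\lceil Hn\rceil$. Donsker's theorem therefore shows that $T/n$ converges in law to $\theta$, and that the rescaled area converges in law to $\int_0^\theta(b+W)\,ds$. Uniform integrability follows from (\ref{moment}). Writing $A_{12}=\sum_{t<T}Q_t$, we have, uniformly for $x\le n^{1/4}$,
\begin{equation}\label{limit}
\E T=(\sT+o(1))n,\qquad \E A_{12}=(\sA+o(1))\sigma n^{3/2}.
\end{equation}

\emph{Step 4: the long run.} Now let $x$ be arbitrary. Let $T_3$ and $A_3$ be the length and area of the last phase, which are zero if the alarm came earlier. Let $x'$ be the queue length at the start of the next cycle. In the last phase, $Q_t$ has drift $-u_*$ in busy slots and $\lambda$ in idle slots, and $Q_t^2$ has drift at most $1-2u_*Q_t$. Optional stopping, Fatou's lemma and (\ref{moment}) give
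\begin{align}
u_*\E T_3&\le x-\E x'+C\sqrt n,\label{d1}\\
2u_*\E A_3&\le x^2-\E x'^2+C(x\sqrt n+n)+\E T_3 .\label{d2}
\end{align}
In particular, all these expectations are finite. Also, $\E A_{12}\le C(nx+n^{3/2})$.

If the last $w$ slots before the alarm include an idle slot, then $x'\le w$. Otherwise $x'$ is at most $w$ plus the queue length $w$ slots earlier. Given the history up to that earlier time, such an alarm has probability at most $n^{-10}$. Hence
\begin{equation}\label{d3}
\E x'\le w+n^{-10}\,\E[A_{12}+A_3].
\end{equation}

Let a bar denote the expected average over the first $i$ cycles. The first cycle starts from zero, so (\ref{d1}) and (\ref{d2}) telescope to
\[
\bar T_3\le Cn/\sqrt L,\qquad \bar A_3\le C(n\bar x+n^{3/2})/\sqrt L .
\]
Then (\ref{d3}) gives $\bar x\le2w$ for all $i$, once $n$ is large. The expected fraction of cycles that start above $n^{1/4}$ is thus $o(1)$, and they add $o(n^{3/2})$ to the average area. The last phase adds $o(n)$ to the length, $o(n^{3/2})$ to the area, and $O(u_*^2\bar T_3)=O(\sqrt L)$ to the charge.

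The starting states of the cycles form a Markov chain. State zero is accessible from every state, through a long stretch without arrivals in which the idle slots are reported correctly; see Lemma \ref{detect}(c). Since $\bar x$ is bounded in $i$, state zero is positive recurrent. The system regenerates whenever a cycle starts there. By the renewal reward theorem, (\ref{charge}) and (\ref{limit}),
\[
\text{average charge}\le\bigl((1+\eta)^3+o(1)\bigr)\frac{\kappa(n)}{\sT n},\qquad \bar Q\le(1+o(1))\frac{\sA}{\sT}\,\sigma\sqrt n .
\]
Take $n=\lceil(1+\eta)^4\kappa(1/\eps)/(\sT\eps)\rceil$. For small $\eps$, Lemma \ref{account}(b) shows that the policy supports $\lambda_s$, with
\[
N\le\bigl((1+\eta)^2+o(1)\bigr)\,\sigma\sqrt{(\Gamma+\eta)\kappa(1/\eps)/\eps}.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Policies with Finitely Many Rates}\label{finite}
A policy with fixed admission and access probabilities has one service rate. The policy above uses more and more rates as $\eps\to0$. The next theorem shows that this is necessary. Let $D^*_{p,m}(\eps)$ be the least delay over policies that support $R(\lambda)-\eps$ and whose rates $\mu_t$ take at most $m$ values in busy slots. The values may depend on $\eps$, and the switching rule is unrestricted.

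\begin{theorem}\label{rates}
Assume (A1), (A2) and perfect sensing. For each fixed $m\ge1$, as $\eps\downarrow0$,
\[
D^*_{p,m}(\eps)=\Theta\bigl(\eps^{-m/(2m-1)}\bigr).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Put $G=N^{1/m}$, which is large by Theorem \ref{main}. Some rate exceeds $\lambda$, since otherwise $N=\infty$. Hence at most $m-1$ of the drifts $u=\lambda-\mu$ are positive, and one of the intervals $(G^{-j-1},G^{-j}]$, $0\le j<m$, contains no drift. Put $x=G^{j+1}\le N$. Every drift satisfies either $u\le1/x$ or $u>G/x$.

Let $\beta=8/(\sigma^2x)$ and $f(q)=c_0G(1-e^{-\beta q})$. In a busy slot with $Q_t=q$, the queue moves with some probability $\nu\ge\sigma^2$. The drift of $f$ is
\[
c_0Ge^{-\beta q}\bigl(u\sinh\beta-\nu(\cosh\beta-1)\bigr)\le c_0Ge^{-\beta q}\bigl(2u^+\beta-\sigma^2\beta^2/2\bigr).
\]
If $u\le1/x$, the positive term is at most half of the negative term. If $u>G/x$, it is at most $Cc_0u^2$. For small $c_0$, we therefore have $f(1)\le\Delta/\lambda$, and the drift of $f$ is at most
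\[
\ell(\mu)-cGx^{-2}\,\mathbf 1[q\le x].
\]
Stop first at $\tau_h$, and then at the earlier of $\tau_h$ and the first passage above $x$. This gives
\[
\E\,\#\{t<\tau_h:Q_t\le x\}\le CN^2\Lambda/G,\qquad \Pp\bigl[\max_{t<\tau_h}Q_t>x\bigr]\le C\Lambda/G .
\]
Choose $T=O(N^2)$ so that (\ref{anti}), at level $2N$, is at most $\E\tau_h/4$. A slot with $Q_t\le2N$ either has $Q_t\le x$, or has $Q_t>x$ and $t<T$, or is counted in (\ref{anti}). Thus
\[
\E\,\#\{t<\tau_h:Q_t\le2N\}\le CN^2\Lambda/G+\E\tau_h/4 .
\]
In the long run, the expected fraction of slots with $Q_t\le2N$ is at least $1/2$. By (\ref{budget}), $\frac14\le CN^{2-1/m}\eps+\eps/\Delta$, which is the lower bound.

\emph{Upper bound.} The case $m=1$ was computed in the proof of Lemma \ref{account}. For $m\ge2$, let $G$ be large, and put $u_j=G^{-j}$ and $T_j=\lceil1/(u_ju_{j+1})\rceil$. In each busy period, use the rate $\lambda-u_j$ for $T_j$ slots, for $j=1,\dots,m-1$ in turn. Then use $\lambda+u_m$ until the queue empties.

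By the gambler's ruin formula, the first stage is survived with probability at least $cu_1$. A later stage $j$ that starts above $1/(2u_j)$ is survived with probability at least $c$. The unreflected walk gains at least $1/(2u_{j+1})$ in stage $j$, except with probability $e^{-cG}=o(u_1)$. So the last stage starts above $1/(2u_m)$ with probability at least $cu_1$, and
\[
\E\tau\ge cu_1/u_m^2 .
\]

Comparison with the walk of constant drift $u_1$ gives the standard bound $\Pp[\tau>t]\le C(u_1+(t+1)^{-1/2})$. The expected time spent in stage $j<m$ is thus $O(u_1T_j)$, and its expected loss is $O(u_j^2u_1T_j)=O(1)$. Summing the drifts of $Q$ and $Q^2$ gives, throughout stage $j$,
\[
\E Q_{t\wedge\tau}=O(u_1/u_{j+1}),\qquad \E Q^2_{t\wedge\tau}=O(u_1/u_{j+1}^2).
\]
The same two drifts show that the last stage has expected length $O(u_1/u_m^2)$ and expected area $O(u_1/u_m^3)$. The earlier stages also have expected area $O(u_1/u_m^3)$.

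Each busy period, with its idle period, therefore has expected charge $O(1)$. The average charge is $O(G^{1-2m})$, and $\bar Q=O(G^m)$. Take $G=C\eps^{-1/(2m-1)}$ and apply Lemma \ref{account}(b).
\end{proof}

\section{Numerical Example}\label{example}
We keep the link parameters of \cite{Ashour}: direct success probability $f_{pd}=0.3$, overhearing probability $f_{ps}=0.4$, and $f_{sd}=0.8$. Suppose that the SU knows the current success probability $g$ of its own link, which is uniform on $[0.6,1]$ and independent across slots. In a busy slot it may listen and admit packets as in \cite{Ashour}. It may instead transmit, in which case it succeeds with probability $0.9g$ and the PU succeeds with probability $0.2$.

On the frontier, the SU listens and admits when $g<0.6+0.4p$, and transmits otherwise. This gives
\[
\mu=0.2+0.38p,\qquad R=0.72-0.82p-0.18p^2,\qquad 0\le p\le1 .
\]
Assumptions (A1) and (A2) hold for every $\lambda\in(0.2,0.48]$. At $\lambda=0.39$, we have $R(\lambda)=0.265$, $\Delta\approx0.49$ and $\gamma\approx2.49$. As $\lambda_s=0.265-\eps$ approaches the boundary, the best fixed $p$ gives a delay of order $\eps^{-1}$. With perfect sensing, two values of $p$ give order $\eps^{-2/3}$, and three give order $\eps^{-3/5}$. Over all policies, and with any informative sensor, the delay follows (\ref{law}), whose coefficient $\frac{1-\lambda}2\sqrt{\Gamma\gamma}$ is about $0.48\sqrt\Gamma$.

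\section{Conclusion}\label{conclusion}
We determined the leading term of the least primary delay near the boundary of the stable throughput region, for a curved frontier and costly idle slots. Hiding the primary backlog multiplies the Berry--Gallager order $\eps^{-1/2}$ by $\sqrt{\log(1/\eps)\log\log(1/\eps)}$. This factor is the cost of lifting a queue that cannot be observed. In the limit, the quality of the sensor does not matter, whereas the number of available service rates changes the exponent.

The results are asymptotic, and convergence may be very slow for a poor sensor. We have bounded $\Gamma$ but not evaluated it. By Lemma \ref{gam}, the explicit profile $b(s)=1-s$ on a long interval is asymptotically within a factor $2.6$ of the optimal delay. Piecewise linear frontiers and networks with several primary users are not covered.

\end{document}
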